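# Regression Pursuit with Derived Covariates: Gaussian Tie-Breaking and Random Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric regression pursuit applies a group minimax concave penalty to spline coefficients to decide which covariates of an additive model act linearly. Its theory assumes that this question has one answer. When some covariates are computed from others, as when two measurements are entered together with their ratio, one regression function can have several equally sparse sets of nonlinear covariates. We determine which set the method returns. The regression function is fixed and has finitely many smooth components, the criterion is minimized globally, and dependence is restricted only through pairs of covariates. With a suitable penalty level, a sparsest set is selected with probability tending to one. Suppose also that the marginal densities obey a mild lower bound and the common spline dimension grows within a stated range. Then the selected set converges in law to the sparsest set of largest total weight, where the covariates carry independent standard normal weights. For ratio covariates forming a connected graph, and generic linear plus logarithmic effects, this limit is the random minimum spanning tree of the graph. Under further conditions, we find the spline dimension below which approximation error breaks the tie instead, and we show that the estimated slopes keep their oracle normal limit conditionally on the selection.

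**Keywords:** Concurvity; Group selection; Minimax concave penalty; Minimum spanning tree; Partially linear models

## 1. Introduction

Consider $n$ independent observations from the additive model
$$y=f(x)+\varepsilon,\qquad f(x)=f_1(x_1)+\cdots+f_p(x_p).\tag{1}$$
If $f_j$ is linear for every $j$ outside a set $T$, then (1) is a partially linear model with structure $T$. Huang, Wei and Ma (2012) proposed semiparametric regression pursuit (SRP) to estimate $T$. It expands each component in splines and penalizes the nonlinear part with the minimax concave penalty (MCP) of Zhang (2010). Zhang, Cheng and Liu (2011) and Lian, Liang and Ruppert (2015) developed other penalized methods for this problem, and Wahl (2014) studied subset selection in additive models. These analyses use density, eigenvalue or angle conditions that make the components identifiable.

The data example of Huang, Wei and Ma (2012) lies outside this theory. Its covariates include cholesterol, high density lipoprotein, and their ratio. Such a triple $(z_1,z_2,z_1/z_2)$ has no joint density, and its structure can be ambiguous. For instance,
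$$\log z_1+2\log z_2=3\log z_2+\log(z_1/z_2)=3\log z_1-2\log(z_1/z_2).$$
Any one of the three covariates can be called linear here, but no two of them can. This raises the question studied below: *when several sparsest structures are all true, which one does regression pursuit report?*

We obtain the limiting distribution of the reported structure. Assume that every pair of covariates has finite mean square contingency, which allows exact constraints among three or more covariates. A suitably tuned global minimizer then selects a sparsest structure (Theorem 1). Under a lower bound on the marginal densities and rate conditions on the spline dimension, it behaves as if each covariate had an independent $N(0,1)$ weight and the heaviest sparsest structure were chosen (Theorem 2). The limit depends only on the list of sparsest structures, however strong the dependence among the covariates. For smooth, identified components within each sparsest structure, we show that the lower bound on the spline dimension is sharp and give the limit beyond it (Theorem 3). For ratio covariates we list all sparsest structures, and obtain the random minimum spanning tree as a limit (Theorem 4). With normal errors, cycles of ratios also create incorrect local minimizers (Theorem 5).

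Exact relations among additive components are called concurvity (Buja, Hastie and Tibshirani 1989). Greenacre (2019) and Bates and Tibshirani (2019) discuss the non-uniqueness of linear models in log-ratios. Mendes (2026) selects the order of certain non-identifiable regression models. The closest work on ties compares two models. Vuong (1989) obtained weighted chi-squared limits in fixed dimension, and Liao and Shi (2020) obtained normal limits and post-selection intervals for sieve models. We know of no earlier limit law for a structure selected under concurvity.

Several of our tools are familiar. The reduction of a concave penalty to subset selection is in the spirit of Zhang and Zhang (2012). Normal limits for quadratic forms of growing rank appear in de Jong (1987) and, for additive models, Fan and Jiang (2005). The pairwise condition and its operator consequences are found in Breiman and Friedman (1985), Bickel et al. (1993, Appendix A.4) and Jirak, Meister and Rohde (2026). The difficulty here is that the spline Gram matrix can be nearly singular while the bounded penalty puts no limit on the coefficients. We handle this by showing that truncating the loss does not, in the limit, reduce the distance to an additive space (Lemma 1). Closedness of sum spaces in probability was studied by Rüschendorf and Thomsen (1998).

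Section 2 defines the estimator and its target. Section 3 gives the general results, Section 4 treats ratio covariates, and Section 5 concludes. All proofs are in the Appendix.

## 2. Regression pursuit with derived covariates

### 2.1 Sparsest structures

Let $x_j$ take values in a compact interval $I_j$, with law $\mu_j$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $x$, and $\mathcal H_j=L^2(\mu_j)$. Linear functions include an intercept throughout, and $\mathcal L$ is the space of linear functions of $x$. For $T\subseteq\{1,\dots,p\}$ put
$$\mathcal M_T=\mathcal L+\sum_{j\in T}\mathcal H_j,\qquad \mathcal H_T=\mathbb R+\sum_{j\in T}\mathcal H_j .$$
Call $T$ *valid* if $f\in\mathcal M_T$. Let $s$ be the smallest size of a valid set, and let $\mathcal T$ be the family of valid sets of size $s$. Its members are the *sparsest structures*. If the components are identifiable, then $\mathcal T$ has one member, the set of nonlinear covariates.

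### 2.2 Penalized profile least squares

Let $\mathcal S_j$ be the space of $C^{l-1}$ splines of fixed degree $l\ge1$ on $K$ equal subintervals of $I_j$. Its dimension $m=K+l$ is the same for all $j$. Identify a function with its vector of values at the design points. Write $|\cdot|$ for the Euclidean norm and $\|v\|_n=|v|/\sqrt n$.

Let $\Pi_T$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal V_T=\mathcal L+\sum_{j\in T}\mathcal S_j$. Put $\mathrm{RSS}_T=|(I-\Pi_T)y|^2$ and $Q=I-\Pi_\emptyset$. The SRP criterion is
$$L(u)=\frac12\Big\|Qy-\sum_{j=1}^pu_j\Big\|_n^2+\sum_{j=1}^p\rho(\|u_j\|_n),\qquad u_j\in Q\mathcal S_j,\tag{2}$$
where $\rho(t)=\int_0^t(\tau-v/\gamma)_+\,dv$, $\tau=\sqrt m\,\lambda$, and $\gamma>1$ is fixed. This is criterion (9) of Huang, Wei and Ma (2012), written in terms of $u_j=QZ_j\theta_j$. The fit associated with $u$ is $f_u=\Pi_\emptyset y+\sum_ju_j$, and the support of $u$ is $\{j:u_j\neq0\}$.

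The penalty attains its maximum $\bar\rho=\gamma\tau^2/2$ on $[\gamma\tau,\infty)$. The minimum of $L$ is therefore attained: for each choice of the groups that are charged $\bar\rho$, those groups solve a least squares problem and the others range over a compact set. Let $\hat u$ be any global minimizer and $\hat T$ its support.

## 3. Theoretical properties

The number $p$, the function $f$ and the law of $(x,\varepsilon)$ are fixed. We use the following conditions.

**(A1)** The error is independent of $x$, with $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$ and $E\varepsilon^4<\infty$.

**(A2)** For some $0<d\le l+1$ and every $T\in\mathcal T$, we can write $f=f_{T0}+\sum_{j\in T}f_{Tj}(x_j)$ with $f_{T0}\in\mathcal L$ and each $f_{Tj}$ Hölder of order $d$. For integer $d$ this means that the $(d-1)$th derivative is Lipschitz.

**(A3)** Every pair $(x_j,x_k)$, $j\ne k$, has a density $\eta_{jk}$, and the marginal densities $\eta_j$ satisfy $\iint\eta_{jk}^2/(\eta_j\eta_k)<\infty$.

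**(A4)** For some $c>0$ and $\kappa\in[0,1]$, $\eta_j(t)\ge c\,\mathrm{dist}(t,\partial I_j)^\kappa$ on every $I_j$.

Condition (A3) holds if, in each pair, one covariate has a bounded conditional density given the other. Indeed, $\eta_{jk}\le C\eta_j$ bounds the integral by $C|I_k|$. Condition (A4) lets a density vanish at the endpoints, as that of a ratio does. The tuning parameters satisfy
$$\tau\to0,\qquad \delta_n:=\sqrt{m/n}+m^{-d}=o(\tau).\tag{3}$$

**Theorem 1.** *Suppose that (A1)–(A3) and (3) hold. With probability tending to one, every global minimizer of (2) satisfies*
$$\hat T\in\mathcal T,\qquad f_{\hat u}=\Pi_{\hat T}y,\qquad \mathrm{RSS}_{\hat T}=\min_{T\in\mathcal T}\mathrm{RSS}_T .$$

When $\mathcal T$ has one member, this is model-pursuit consistency together with the oracle property. It requires no joint density, no eigenvalue condition and no convexity of the criterion.

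Huang, Wei and Ma (2012) tune SRP by the BIC, which for a fit with support $U$ is $\log|y-f_u|^2+|U|\,m\log n/n$. This leads to the same selection.

**Corollary 1.** *Suppose in addition that $m\log n/n\to0$ and $nm^{-2d-1}=O(1)$. Minimize the BIC over any collection of fits $f_u$ that includes $f_{\hat u}$. With probability tending to one, the chosen support belongs to $\mathcal T$ and minimizes $\mathrm{RSS}_T$ over $\mathcal T$.*

Let $N_1,\dots,N_p$ be independent standard normal variables, and define
$$\pi_T=\mathrm P\Big(\sum_{j\in T}N_j>\sum_{j\in T'}N_j\ \text{ for all }T'\in\mathcal T\setminus\{T\}\Big),\qquad T\in\mathcal T .$$
Let $\xi_T$ be the residual from the $L^2$ projection of $(x_j:j\notin T)$ on $\mathcal H_T$, and put $A_T=E\xi_T\xi_T'$. If $A_T$ is nonsingular, the slopes $\beta_T$ of the covariates outside $T$ are uniquely determined. On the event $\hat T=T$, write $\hat\beta$ for their coefficients in the fit.

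**Theorem 2.** *Suppose that (A1)–(A4) and (3) hold, and that*
$$m^{3/2+\kappa}/n\to0,\qquad nm^{-2d-1/2}\to0.\tag{4}$$

*(i) For every $T\in\mathcal T$, $\mathrm P(\hat T=T)\to\pi_T$ and $\pi_T>0$. In particular, $\hat T$ converges in probability to a fixed set if and only if the sparsest structure is unique.*

*(ii) If also $nm^{-2d}\to0$ and $A_T$ is nonsingular, then, conditionally on $\hat T=T$,*
$$\sqrt n(\hat\beta-\beta_T)\to_d N(0,\sigma^2A_T^{-1}).$$

For cubic splines and $d=4$, all the rate conditions hold with $m\asymp n^{1/5}$ and $\lambda=n^{-1/2}\log n$.

The weight $N_j$ measures how much noise the spline space of $x_j$ absorbs. By (A3), two such spaces have bounded overlap as their dimension grows, so the weights become independent. They are also asymptotically independent of the slope estimates. This is why the oracle normal limit survives a selection that stays random.

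The second condition in (4) makes approximation error negligible. To see what happens otherwise, let $b$ be the 1-periodic extension of $B_{l+1}/(l+1)!$, where $B_{l+1}$ is the Bernoulli polynomial. Put
$$\mathcal E_T=\Big(\int_0^1b^2\Big)\sum_{j\in T}|I_j|^{2l+2}\,E\big\{f_{Tj}^{(l+1)}(x_j)\big\}^2 .$$

**Theorem 3.** *Suppose that (A1)–(A4) and (3) hold with $d=l+1$. For every $T\in\mathcal T$, suppose that the $f_{Tj}$ are $l+1$ times continuously differentiable and are unique, among square integrable components, up to linear functions. Let $nm^{-2l-5/2}\to\omega\in(0,\infty]$.*

*(i) If $\omega<\infty$, then $\hat T$ converges in law to the maximizer over $\mathcal T$ of*
$$\sum_{j\in T}N_j-\frac{\omega\,\mathcal E_T}{\sqrt2\,\sigma^2}.$$

*(ii) If $\omega=\infty$, then with probability tending to one $\hat T$ minimizes $\mathcal E_T$ over $\mathcal T$.*

The transition thus occurs at $m\asymp n^{2/(4l+5)}$, which is $n^{2/17}$ for cubic splines. Above this order the noise chooses the structure. Below it, SRP chooses the structure that splines approximate best. The order $n^{1/(2l+3)}$, which is optimal for estimating such components, falls in the second regime.

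## 4. Ratio covariates

### 4.1 The graph of the design

Let $(z_1,\dots,z_q)$ be supported on a compact box in $(0,\infty)^q$, with a density bounded away from zero and infinity there. Put $z_0=1$. Let $\Gamma$ be a simple graph on $V=\{0,\dots,q\}$ whose edges $1,\dots,p$ are each given an orientation. The edge $j$ from $a$ to $a'$ defines the covariate $x_j=z_a/z_{a'}$, with range $I_j$. The measurement $z_a$ itself is the edge from $a$ to $0$.

Fix a representation (1) with $f_j\in\mathcal H_j$. Let $R$ be the set of edges whose component is *not* of the form
$$f_j(t)=\alpha_j+\beta_jt+c_j\log t.\tag{5}$$
Put $c_j=0$ for $j\in R$. Let $e_a$ be the net outflow of $(c_j)$ at vertex $a$, so that $\sum_jc_j\log x_j=\sum_ae_a\log z_a$ and $\sum_{a\in V}e_a=0$. Write $\Gamma/R$ for the multigraph obtained by contracting the edges of $R$.

The *random minimum spanning tree* of a connected multigraph is its lightest spanning tree under independent uniform edge weights (Lyons and Peres 2016, Chapter 11).

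**Theorem 4.** *Consider a ratio design as above.*

*(i) Conditions (A3) and (A4) hold with $\kappa=1$, and every $A_T$ is nonsingular. Condition (A2) holds if the $f_j$, $j\in R$, are Hölder of order $d\le l+1$. If $R$ contains no cycle, the uniqueness condition of Theorem 3 holds.*

*(ii) A set $T$ is valid if and only if $T\supseteq R$ and the $e_a$ sum to zero over each connected component of $(V,T)$.*

*(iii) Suppose that $\Gamma$ is connected and that the $e_a$ do not sum to zero over any nonempty proper union of components of $(V,R)$. Under (A1), (A2), (3) and (4) with $\kappa=1$, we have $\hat T\supseteq R$ with probability tending to one, and $\hat T\setminus R$ converges in law to the random minimum spanning tree of $\Gamma/R$.*

For a connected graph, the condition in (iii) excludes only finitely many hyperplanes of coefficients $(c_j:j\notin R)$. When $R$ is empty, the model is
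$$f=\text{linear terms}+\sum_{a=1}^qe_a\log z_a,\tag{6}$$
and the condition says that no nonempty subset of $e_1,\dots,e_q$ sums to zero.

### 4.2 Examples

In these examples we assume (A1), (3) and (4), with $d=l+1$ and $\kappa=1$.

**Example 1.** The covariates $z_1,z_2,z_1/z_2$ form a triangle. Under (6) with $e_1$, $e_2$ and $e_1+e_2$ nonzero, each covariate is reported as the only linear one with limiting probability $1/3$.

The diabetes analysis of Huang, Wei and Ma (2012) reports cholesterol and the ratio as nonlinear, and high density lipoprotein as linear. This is one of the three spanning trees. We do not claim that those data follow (6). By Theorem 4(ii), however, and setting rounding aside, the reported structure would be equally valid if the lipoprotein effect were logarithmic.

**Example 2.** The covariates $z_1,z_2,z_3,z_1/z_2,z_2/z_3$ form a square with diagonal $z_2$. Under (6) with generic coefficients there are eight sparsest structures. The diagonal is in the minimum spanning tree when neither two-edge path joining its ends has both edges lighter than it. This has probability $\int_0^1(1-t^2)^2dt=8/15$. By symmetry, four structures have limiting probability $2/15$ and four have $7/60$. The limit is not uniform.

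**Example 3.** Let $\Gamma$ be connected and $f=\log(z_a/z_{a'})$ with $a\neq a'$. The sparsest structures are the shortest paths from $a$ to $a'$, and the limit is the shortest path of largest Gaussian weight. For opposite corners of a square grid, this is the geodesic of directed last-passage percolation.

### 4.3 Computation

By Theorem 1, the global minimum can be found, with probability tending to one, among the $2^p$ least squares fits. Local minimization is not a substitute.

**Theorem 5.** *Consider a ratio design with normal errors satisfying (A1), (A2), (3) and $nm^{-2l-2}=O(1)$. Let $T\in\mathcal T$, and let $U\supseteq T$ be such that each edge of $U\setminus T$ lies on a cycle within $U$. With probability tending to one, (2) has a local minimizer with support $U$.*

For the triangle, some local minimizer thus declares all three covariates nonlinear even when $f$ is linear.

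## 5. Concluding remarks

With derived covariates, regression pursuit still finds a sparsest true structure under the conditions of Theorem 1. When there are several, Theorems 2 and 3 show that its choice reflects the noise or the spline approximation error. It should not be read as evidence about which effect is linear.

Our limits are pointwise in $f$ and concern fixed $p$, exact relations among the covariates and a common spline dimension. Rounded ratios and growing graphs are not covered. The distribution of the structure reached by a particular coordinate descent algorithm also remains open.

## Appendix

Throughout, $C$ denotes a constant not depending on $n$. Write $\Pi=\Pi_{\{1,\dots,p\}}$ and $r_T=(\Pi-\Pi_T)y$, so that $\mathrm{RSS}_T=|(I-\Pi)y|^2+n\|r_T\|_n^2$. Put $W_{jk}=\eta_{jk}/(\eta_j\eta_k)$. Condition (A3) says that $W_{jk}\in L^2(\mu_j\otimes\mu_k)$.

A Hölder function of order $d\le l+1$ is within $Cm^{-d}$ of $\mathcal S_j$ in the supremum norm (Schumaker 1981, Chapter 6). Also $E\|\Pi\varepsilon\|_n^2\le Cm/n$. Hence, for $T\in\mathcal T$ and $U\supseteq T$,
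$$\|(I-\Pi_U)f\|_n\le Cm^{-d},\qquad \|r_U\|_n+\|\Pi_Uy-f\|_n=O_p(\delta_n).\tag{7}$$

### Proof of Theorem 1

Up to a term not depending on $u$, the criterion equals
$$L^*(u)=\tfrac12\|\Pi y-f_u\|_n^2+\sum_j\rho(\|u_j\|_n).$$
For any $u$, let $B=\{j:\|u_j\|_n\ge\gamma\tau\}$. We have
$$(I-\Pi_B)(\Pi y-f_u)=r_B-(I-\Pi_B)\sum_{j\notin B}u_j,$$
and $\rho(t)\ge\tau t/2$ on $[0,\gamma\tau]$. Therefore
$$L^*(u)\ge\tfrac12\|r_B\|_n^2+|B|\bar\rho+\big(\tau/2-\|r_B\|_n\big)\sum_{j\notin B}\|u_j\|_n.\tag{8}$$
On the other hand, each $\Pi_Ty$ equals $f_u$ for some $u$ supported in $T$. So
$$L^*(\hat u)\le s\bar\rho+\tfrac12\min_{T\in\mathcal T}\|r_T\|_n^2.\tag{9}$$

By (3) and (7), with probability tending to one, $\|r_T\|_n<\tau/2$ for all $T\in\mathcal T$. We work on this event and take $B$ to be the set associated with $\hat u$. The right side of (9) is less than $(s+1)\bar\rho$. Thus $|B|\le s$ and $\|\Pi y-f_{\hat u}\|_n\le C\tau$. Moreover, $f_{\hat u}$ is within $p\gamma\tau$ of $\mathcal V_B$. It follows that
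$$\|(I-\Pi_B)f\|_n\le C\tau+\|\Pi y-f\|_n=o_p(1).$$
By Lemmas 1 and 2 below, $\|(I-\Pi_U)f\|_n$ has a positive limit for each of the finitely many invalid sets $U$. Hence, on an event of probability tending to one that does not depend on the choice of $\hat u$, the set $B$ is valid. Then $B\in\mathcal T$.

Comparing (8) with (9) now gives $\hat u_j=0$ for $j\notin B$, and shows that $B$ minimizes $\|r_T\|_n$ over $\mathcal T$. Finally, $f_{\hat u}\in\mathcal V_B$ and $\|\Pi y-f_{\hat u}\|_n\le\|r_B\|_n$, which forces $f_{\hat u}=\Pi_By$. ∎

**Lemma 1.** *Assume (A3). Let each $F_j$ be either $\mathcal H_j$ or a finite-dimensional subspace of it, and put $\mathcal F=\sum_jF_j$. Then $\mathcal F$ is closed, and for every square integrable $g(x)$,*
$$\lim_{M\to\infty}\ \inf_{v\in\mathcal F}E\min\{(g-v)^2,M\}=\mathrm{dist}^2(g,\mathcal F).$$

### Proof of Lemma 1

*Step 1: trimming an event.* By the Cauchy–Schwarz inequality,
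$$\mathrm P(x_j\in D,\,x_k\in D')\le\{\mu_j(D)\mu_k(D')\}^{1/2}\,\|W_{jk}1_{D\times D'}\|_{L^2(\mu_j\otimes\mu_k)}.$$
So there is $\theta_*>0$ such that this probability is at most $\theta/(4p)$ whenever $j\ne k$ and $\mu_j(D),\mu_k(D')\le\theta\le\theta_*$.

Let $A$ be an event determined by $x$, with $\epsilon=\mathrm P(A^c)\le\theta_*/(8p)$. Starting from $D_j^0=\emptyset$, define
$$O_j^t=A^c\cup\bigcup_{k\neq j}\{x_k\in D_k^t\},\qquad D_j^{t+1}=\{x_j:\mathrm P(O_j^t\mid x_j)>1/2\}.$$
These sets increase with $t$. We show by induction that $\theta_t=\max_j\mu_j(D_j^t)\le4\epsilon$. If this holds for $t$, Markov's inequality gives $\theta_{t+1}\le8p\epsilon\le\theta_*$. Then
$$\tfrac12\mu_j(D_j^{t+1})\le\mathrm P\big(\{x_j\in D_j^{t+1}\}\cap O_j^t\big)\le\epsilon+\theta_{t+1}/4,$$
which yields $\theta_{t+1}\le4\epsilon$.

Let $J_j$ be the complement of $\bigcup_tD_j^t$, and put $A^*=A\cap\bigcap_k\{x_k\in J_k\}$. We have shown that
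$$\mathrm P(A^*)\ge1-(4p+1)\epsilon,\qquad \mathrm P(A^*\mid x_j)\ge1/2\ \text{ for }x_j\in J_j.\tag{10}$$

*Step 2: choosing representatives.* Let $S$ be the sum map on $\bigoplus_j\mathcal H_j$. Then $S^*S$ is the identity plus a Hilbert–Schmidt operator with kernels $W_{jk}$. Hence $\mathcal N=\{\nu\in\bigoplus_jF_j:S\nu=0\}$ is finite-dimensional.

The limit in the lemma exists by monotonicity. Call it $\Delta^2$; clearly $\Delta\le\mathrm{dist}(g,\mathcal F)$. Choose $M_n\to\infty$ and $v_n\in\mathcal F$ with $E\min\{(g-v_n)^2,M_n\}\to\Delta^2$. The events $A_n=\{(g-v_n)^2\le M_n\}$ have probability tending to one. Step 1 gives sets $J_{nj}$ and events $A_n^*$ with
$$\mathrm P(A_n^*)\to1,\qquad \limsup_n\|1_{A_n^*}(g-v_n)\|\le\Delta .$$

Write $v_n=\sum_jv_{nj}$ with $v_{nj}\in F_j$, and put $w_{nj}=v_{nj}1_{J_{nj}}$. Since $\mathcal N$ is finite-dimensional, we can choose the representation that minimizes $\|w_n\|^2=\sum_j\|w_{nj}\|^2$. Then $w_n\perp\mathcal N$, and $Sw_n=v_n$ on $A_n^*$.

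If $F_j$ is finite-dimensional, then $\|v_{nj}-w_{nj}\|=o(1)\|w_{nj}\|$, because $\mu_j(J_{nj})\to1$. So every weak limit of bounded scalar multiples of $w_n$ lies in $\bigoplus_jF_j$. We also use the fact that multiplication by $1_{A_n^*}$ does not change weak limits in $L^2$.

*Step 3: the representatives are bounded.* Suppose that $\|w_n\|\to\infty$ along a subsequence, and that $\tilde w_n=w_n/\|w_n\|$ converges weakly to $\tilde w$. Then $\|1_{A_n^*}S\tilde w_n\|\to0$, so $\tilde w\in\mathcal N$. As $\tilde w\perp\mathcal N$, we get $\tilde w=0$.

For $j\ne k$, the expectation $E(1_{A_n^*}\tilde w_{nj}\tilde w_{nk})$ is the inner product in $L^2(\mu_j\otimes\mu_k)$ of $W_{jk}\mathrm P(A_n^*\mid x_j,x_k)$ and $\tilde w_{nj}\otimes\tilde w_{nk}$. The first factor converges in norm to $W_{jk}$ by dominated convergence. The second converges weakly to zero. So these cross terms vanish in the limit, and (10) gives
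$$\|1_{A_n^*}S\tilde w_n\|^2\ge\tfrac12\sum_j\|\tilde w_{nj}\|^2+o(1)=\tfrac12+o(1).$$
This is a contradiction.

Thus $w_n$ has a weak limit point $w\in\bigoplus_jF_j$. Along the corresponding subsequence, $1_{A_n^*}(g-v_n)$ converges weakly to $g-Sw$. Hence $\|g-Sw\|\le\Delta\le\mathrm{dist}(g,\mathcal F)$. This proves the identity. It also shows that the distance is attained for every $g$, so $\mathcal F$ is closed. ∎

**Lemma 2.** *Assume (A3), $m\to\infty$ and $m/n\to0$. Let $\mathcal F$ be $\mathcal M_T$ or $\mathcal H_T$, and let $\mathcal F_n$ be obtained by replacing each $\mathcal H_j$, $j\in T$, by $\mathcal S_j$. For every square integrable $g(x)$,*
$$\min_{v\in\mathcal F_n}\|g-v\|_n\to_p\mathrm{dist}(g,\mathcal F).$$

### Proof of Lemma 2

Lemma 1 applies to both choices of $\mathcal F$. Splines approximate continuous functions uniformly, so some nonrandom $v_n\in\mathcal F_n$ converge in $L^2$ to the projection of $g$ on $\mathcal F$. Markov's inequality and the law of large numbers give the upper bound.

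For the lower bound, fix $M$ and write
$$\min\{(g-v)^2,M\}=\int_0^M\big(1\{g-v>\sqrt t\}+1\{v-g>\sqrt t\}\big)\,dt.$$
The sets appearing here are positivity sets of functions in a vector space of dimension $O(m)$. They form a Vapnik–Chervonenkis class of index $O(m)$. Empirical and true probabilities therefore differ by $O_p(\sqrt{m/n})$ uniformly over the class (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). Hence
$$\min_{v\in\mathcal F_n}\|g-v\|_n^2\ge\inf_{v\in\mathcal F}E\min\{(g-v)^2,M\}-o_p(1).$$
Let $M\to\infty$ and apply Lemma 1. ∎

### Proof of Corollary 1

For any $U$,
$$\mathrm{RSS}_U=|\varepsilon|^2-\varepsilon'\Pi_U\varepsilon+2\varepsilon'(I-\Pi_U)f+|(I-\Pi_U)f|^2.\tag{11}$$
Given the design, the third term has mean zero and variance $4\sigma^2|(I-\Pi_U)f|^2$. By Lemma 2, $\mathrm{RSS}_U/n\to_p\sigma^2+\mathrm{dist}^2(f,\mathcal M_U)$.

A fit with support $U$ has residual sum of squares at least $\mathrm{RSS}_U$. Since the BIC penalty tends to zero, all fits with invalid support lose to $f_{\hat u}$. If $|U|>s$, then
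$$\log\mathrm{RSS}_{\hat T}-\log\mathrm{RSS}_U\le\frac{n\|r_{\hat T}\|_n^2}{|(I-\Pi)y|^2}=O_p(m/n),$$
which is dominated by the extra penalty of at least $m\log n/n$. The remaining supports belong to $\mathcal T$ and have equal penalties, so Theorem 1 completes the proof. ∎

### Proof of Theorem 2

(i) For $T\in\mathcal T$, (7) and (4) show that the last two terms of (11) are $O_p(\sqrt n\,m^{-d}+nm^{-2d})=o_p(\sqrt m)$. Lemma 3 below gives
$$\mathrm{RSS}_T=|\varepsilon|^2-\sigma^2sm-\sigma^2\sqrt{2m}\Big(\sum_{j\in T}N_{nj}+o_p(1)\Big),$$
where $(N_{n1},\dots,N_{np})\to_d(N_1,\dots,N_p)$. The sums $\sum_{j\in T}N_j$ are almost surely distinct. Theorem 1 and the continuous mapping theorem give $\mathrm P(\hat T=T)\to\pi_T$. The region defining $\pi_T$ is open and contains the indicator vector of $T$, so $\pi_T>0$.

(ii) Let $\bar\Pi$ project onto $\mathbb R+\sum_{j\in T}\mathcal S_j$. Let $\tilde X$ have columns $(I-\bar\Pi)x_k$, $k\notin T$. Choose nonrandom $v_n$ in this spline space with $x_k-v_n\to\xi_{Tk}$ in $L^2$. By Pythagoras' theorem and Lemma 2,
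$$\|(I-\bar\Pi)x_k-(x_k-v_n)\|_n^2=\|x_k-v_n\|_n^2-\|(I-\bar\Pi)x_k\|_n^2\to_p0 .$$
Hence $\|(I-\bar\Pi)x_k-\xi_{Tk}\|_n\to_p0$ and $\tilde X'\tilde X/n\to_pA_T$.

The coefficients of the covariates outside $T$ in $\Pi_Ty$ are $\tilde\beta=(\tilde X'\tilde X)^{-1}\tilde X'y$. By (A2), $f-\sum_{k\notin T}\beta_{Tk}x_k$ is uniformly within $Cm^{-d}$ of the range of $\bar\Pi$. Thus
$$\sqrt n(\tilde\beta-\beta_T)=A_T^{-1}n^{-1/2}\sum_i\xi_T(x_i)\varepsilon_i+o_p(1)+O_p(\sqrt n\,m^{-d}).$$
By Lemma 3, this converges jointly with $(N_{nj})$ to an $N(0,\sigma^2A_T^{-1})$ vector independent of $(N_j)$. The event $\hat T=T$ differs by an event of vanishing probability from the event that $T$ maximizes $\sum_{j\in T}N_{nj}$. Its limiting probability is positive, and on it $\hat\beta=\tilde\beta$ with probability tending to one. The conditional limit follows. ∎

**Lemma 3.** *Assume (A1), (A3), (A4), $m\to\infty$ and $m^{3/2+\kappa}/n\to0$. There are variables $N_{nj}$ such that, for every $T$,*
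$$\varepsilon'\Pi_T\varepsilon=\sigma^2|T|m+\sigma^2\sqrt{2m}\sum_{j\in T}N_{nj}+o_p(\sqrt m).$$
*For every square integrable $g(x)$, the vector $(N_{n1},\dots,N_{np},\,n^{-1/2}\sum_ig(x_i)\varepsilon_i)$ converges in law to independent centered normal variables with variances $1,\dots,1,\sigma^2\|g\|^2$.*

### Proof of Lemma 3

By scaling, take $\sigma=1$. On the middle half of each knot interval, $\eta_j\ge m^{-\kappa}/C$. Equivalence of norms on polynomials of degree $l$ gives
$$\sup v^2\le Cm^{1+\kappa}\|v\|^2,\qquad v\in\mathcal S_j.\tag{12}$$
Let $\phi_j$ be the vector of functions in an orthonormal basis of $\mathcal S_j\subset\mathcal H_j$. Then $|\phi_j|^2\le Cm^{1+\kappa}$ and $E|\phi_j|^4\le Cm^{2+\kappa}$. Let $\Phi_j$ have rows $n^{-1/2}\phi_j(x_{ij})'$, and put
$$\Phi=(\Phi_1,\dots,\Phi_p),\qquad G=\Phi'\Phi,\qquad H_j=\Phi_j\Phi_j',\qquad N_{nj}=\frac{\varepsilon'H_j\varepsilon-\mathrm{tr}H_j}{\sqrt{2m}}.$$

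The diagonal blocks of $EG$ are identities. By Bessel's inequality, its $(j,k)$ block has Frobenius norm at most the $L^2$ norm of $W_{jk}$. Also $E\|G-EG\|_F^2\le Cm^{2+\kappa}/n$. Therefore
$$D_n:=\|G-I\|_F^2=O_p(1+m^{2+\kappa}/n)=o_p(\sqrt m).$$

Let $\Pi_T^0$ project onto the columns of $(\Phi_j:j\in T)$, and let $G_T$ be the corresponding principal submatrix of $G$. The matrices $\sum_{j\in T}H_j$ and $G_T$ have the same nonzero eigenvalues, and each zero eigenvalue of $G_T$ contributes one to $\|G_T-I\|_F^2$. Consequently,
$$\Big\|\Pi_T^0-\sum_{j\in T}H_j\Big\|_F^2\le D_n,\qquad 0\le|T|m-\mathrm{tr}\,\Pi_T^0\le D_n .$$
The difference $\Pi_T-\Pi_T^0$ is a projection of rank at most $p+1$. Given the design, a form $\varepsilon'H\varepsilon$ has mean $\mathrm{tr}H$ and variance at most $C\|H\|_F^2$. These facts prove the expansion. They do not require $G$ to be invertible.

For the limit, use the Cramér–Wold device. Fix $a\in\mathbb R^p$, and put $\Lambda=\mathrm{diag}(a_1I_m,\dots,a_pI_m)$ and $H=\Phi\Lambda\Phi'/\sqrt{2m}$. Then
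$$\|H\|_F^2=\frac{\mathrm{tr}(\Lambda G\Lambda G)}{2m}=\frac{m|a|^2+O(\sqrt{mD_n}+D_n)}{2m}\to_p\frac{|a|^2}2,$$
$$\|H\|_{\rm op}\le\frac{C(1+\sqrt{D_n})}{\sqrt m}\to_p0,\qquad E\sum_iH_{ii}^2\le\frac{Cm^{1+\kappa}}n\to0 .$$
Let $H^0$ be $H$ with its diagonal deleted. Its two norms have the same limits, and $\sum_ja_jN_{nj}=\varepsilon'H^0\varepsilon+o_p(1)$. The vector $w$ with $w_i=g(x_i)/\sqrt n$ satisfies $|w|^2\to_p\|g\|^2$ and $\max_i|w_i|\to_p0$. Passing to subsequences, we may condition on designs along which all these limits hold.

The multilinear polynomial $\varepsilon'H^0\varepsilon+w'\varepsilon$ has variance tending to $|a|^2+\|g\|^2$, which we may assume positive. The influence of $\varepsilon_i$, meaning the sum of squared coefficients of the monomials containing it, is at most $4\|H^0\|_{\rm op}^2+w_i^2$.

We use Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010). It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. If the largest influence tends to zero, replacing the variables by standard normals changes the distribution function by a uniformly vanishing amount.

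So we may take $\varepsilon$ normal. After a rotation the polynomial is $\sum_k\{h_k(\varepsilon_k^2-1)+\tilde w_k\varepsilon_k\}$, where the $h_k$ are the eigenvalues of $H^0$ and $|\tilde w|=|w|$. Its log characteristic function is
$$\sum_k\Big\{-\tfrac12\log(1-2\mathrm ith_k)-\mathrm ith_k-\frac{t^2\tilde w_k^2}{2(1-2\mathrm ith_k)}\Big\}.$$
Since $\max_k|h_k|\to0$, this tends to $-t^2(|a|^2+\|g\|^2)/2$. ∎

### Proof of Theorem 3

Here $m=O(n^{2/9})$, so $m^{2+\kappa}/n\to0$, and $nm^{-2l-2}\to\infty$. The third term of (11) is $O_p(\sqrt n\,m^{-l-1})=o_p(nm^{-2l-2})$. Lemmas 3 and 4 give, for $T\in\mathcal T$,
$$\frac{|\varepsilon|^2-\sigma^2sm-\mathrm{RSS}_T}{\sigma^2\sqrt{2m}}=\sum_{j\in T}N_{nj}-\frac{nm^{-2l-5/2}}{\sqrt2\,\sigma^2}\{\mathcal E_T+o_p(1)\}+o_p(1).$$
Both assertions now follow from Theorem 1. ∎

**Lemma 4.** *Under the conditions of Theorem 3, $m^{2l+2}\|(I-\Pi_T)f\|_n^2\to_p\mathcal E_T$ for each $T\in\mathcal T$.*

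### Proof of Lemma 4

Put $h_j=|I_j|/K$ and $b_{nj}(t)=b\{(t-\min I_j)/h_j\}$. For $g\in C^{l+1}(I_j)$, the function $g-h_j^{l+1}g^{(l+1)}b_{nj}$ is uniformly within $o(h_j^{l+1})$ of $\mathcal S_j$ (Barrow and Smith 1978; see also Zhou, Shen and Wolfe 1998, Section 2). Define
$$w_j=|I_j|^{l+1}f_{Tj}^{(l+1)},\qquad \psi_{nj}=w_jb_{nj},\qquad \psi_n=\sum_{j\in T}\psi_{nj}.$$
Then $K^{l+1}f-\psi_n$ is uniformly within $o(1)$ of $\mathcal V_T$. Since $K/m\to1$, it suffices to prove that $\|\psi_n\|_n^2\to_p\mathcal E_T$ and $\|\Pi_T\psi_n\|_n\to_p0$.

The function $b$ is bounded and periodic with mean zero. Averaging over periods shows that $\psi_{nj}\to0$ weakly in $\mathcal H_j$ and that $\|\psi_{nj}\|^2\to\|w_j\|^2\int_0^1b^2$. Conditional expectation given another covariate is compact by (A3), so
$$\|E(\psi_{nj}\mid x_k)\|\to0,\qquad k\ne j.\tag{13}$$
Hence $\|\psi_n\|^2\to\mathcal E_T$. The same holds for $\|\psi_n\|_n^2$ in probability, because $\psi_n$ is uniformly bounded.

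Next we show that
$$\sup\{|E\psi_{nj}v|:v\in\mathcal S_j,\ \|v\|\le1\}\to0.\tag{14}$$
Given $\epsilon>0$, choose a continuous $g$, compactly supported in the interior of $I_j$, with $\int(w_j\eta_j-g)^2/\eta_j\le\epsilon^2$. Then $E\psi_{nj}v$ is within $C\epsilon$ of $\int gb_{nj}v$.

Expand $v=\sum_k\alpha_k\varphi_k$ in normalized B-splines, and consider only those whose support meets that of $g$. For large $n$ they are translates of one cardinal B-spline, and they lie in a fixed interval on which $\eta_j$ is bounded below. Local stability of the B-spline basis gives $h_j\sum_k\alpha_k^2\le C$ over these indices, and so $h_j\sum_k|\alpha_k|\le C$. The translates of a cardinal B-spline sum to one, so $\int b_{nj}\varphi_k=0$. Uniform continuity of $g$ then gives $\int gb_{nj}\varphi_k=o(h_j)$ uniformly in $k$. This proves (14).

The space $\mathcal M_T$ is closed by Lemma 1. By the open mapping theorem, each $v\in\mathcal V_T$ can be written as $v_0+\sum_{j\in T}v_j$ with $v_0\in\mathcal L$, $v_j\in\mathcal H_j$ and $\|v_0\|+\sum_j\|v_j\|\le C\|v\|$. By the uniqueness assumption, each $v_j$ differs from a spline by a linear function, and so belongs to $\mathcal S_j$.

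Let $\chi$ be the vector of functions in an orthonormal basis of $\mathcal V_T$. The decomposition just obtained, weak convergence, (13) and (14) give $|E\chi\psi_n|\to0$. The same decomposition and (12) give $|\chi|^2\le Cm^{1+\kappa}$ almost surely. Therefore
$$E\Big\|\frac1n\sum_i\chi(x_i)\chi(x_i)'-I\Big\|_F^2\le\frac{Cm^{2+\kappa}}n,\qquad E\Big|\frac1n\sum_i\chi(x_i)\psi_n(x_i)-E\chi\psi_n\Big|^2\le\frac{Cm}n.$$
Both bounds tend to zero, so $\|\Pi_T\psi_n\|_n\to_p0$. ∎

### Proof of Theorem 4

*The design conditions.* Put $t_a=\log z_a$. The law of $(t_1,\dots,t_q)$ is within constant factors of the uniform law on a box. Conditions (A3) and (A4) are unaffected by such factors and by the logarithmic change of scale, so we may verify them under the uniform law. Each $\log x_j$ then has a uniform, triangular or trapezoidal density, which gives (A4) with $\kappa=1$.

For two distinct edges, some vertex $a\ne0$ belongs to one of them, say $k$, and not to the other, $j$. Given all coordinates other than $t_a$, the covariate $x_j$ is fixed and $\log x_k$ is uniform on an interval of fixed length. So $\log x_k$ has a bounded conditional density given $x_j$, which gives (A3).

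*The additive relations.* A circulation is a vector of edge values with zero net outflow at every vertex. We claim that, for $g_j\in\mathcal H_j$, the sum $\sum_jg_j(x_j)$ is almost surely constant if and only if
$$g_j(x_j)=\text{constant}+\nu_j\log x_j\ \text{ for all }j,\ \text{ with }\nu\text{ a circulation}.\tag{15}$$
Sufficiency is clear. For necessity, we differentiate, as for ridge functions in Diaconis and Shahshahani (1984). Put $G_j(t)=g_j(e^t)$ and work with distributions on the open box. If edge $j$ joins two nonzero vertices $a$ and $a'$, then $\partial_a\partial_{a'}$ annihilates every other term. Hence $G_j''=0$. Applying $\partial_a^2$ next gives the same conclusion for an edge joining $a$ to $0$. So each $G_j$ is linear, with some slope $\nu_j$. The sum $\sum_j\nu_j\log x_j$ is constant exactly when $\nu$ is a circulation.

*Part (ii).* By (15), $T$ is valid if and only if there is a circulation $\nu$ such that $f_j-\nu_j\log$ is linear for every $j\notin T$. This means that $R\subseteq T$ and that $c-\nu$ vanishes outside $T$. Equivalently, $R\subseteq T$ and $T$ carries a flow with net outflows $(e_a)$. Such a flow exists if and only if the $e_a$ sum to zero on each component of $(V,T)$.

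*The rest of part (i).* Components in different representations differ by linear functions and multiples of the logarithm, which is smooth on $I_j$. This gives (A2). If $\sum_{j\notin T}a_jx_j\in\mathcal H_T$, then (15) forces every $a_j$ to vanish, so $A_T$ is nonsingular.

Suppose that $R$ has no cycle. A cycle in a valid $T$ then contains an edge outside $R$, and deleting that edge preserves validity by (ii). So every $T\in\mathcal T$ is a forest. A circulation supported on a forest is zero, and (15) gives the uniqueness condition.

*Part (iii).* If $T\supseteq R$, each component of $(V,T)$ is a union of components of $(V,R)$. By (ii) and the hypothesis, such a $T$ is valid exactly when $(V,T)$ is connected. Hence $\mathcal T$ consists of the sets $R\cup F$, where $F$ is a spanning tree of $\Gamma/R$. By Theorem 2, the limit of $\hat T\setminus R$ is the heaviest spanning tree under independent normal weights. Kruskal's algorithm shows that this tree depends only on the order of the weights. The order is uniformly distributed, so the tree has the law of the random minimum spanning tree. ∎

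### Proof of Theorem 5

Consider the solutions of $\sum_{j\in U}u_j=Q\Pi_Uy$ with $u_j\in Q\mathcal S_j$, and set $u_j=0$ for $j\notin U$. Call $j\in U$ *rigid* if $u_j$ is the same in all solutions. Rigidity depends only on the design, and for rigid $j$ the vector $u_j$ is a linear function of $y$. Adding a large generic solution of the homogeneous equation makes $\|u_j\|_n>\gamma\tau$ for every nonrigid $j$ at once. We show that the same inequality holds for the rigid $j$ with probability tending to one.

Suppose first that $j$ lies on no cycle within $U$, so that $j\in T$. Then $U\setminus\{j\}$ is invalid. This is immediate if $j\in R$. Otherwise, all flows on $U$ with net outflows $(e_a)$ have the same value on $j$, and this value is nonzero because $T$ is sparsest. By (7) and Lemmas 1 and 2,
$$\|u_j\|_n\ge\|(I-\Pi_{U\setminus\{j\}})\Pi_Uy\|_n\to_p\mathrm{dist}(f,\mathcal M_{U\setminus\{j\}})>0 .$$

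Suppose next that $j$ lies on a cycle within $U$, with unit circulation $\nu$. Choose $v_k\in\mathcal S_k$ uniformly within $Cm^{-l-1}$ of the logarithm, and put $w_k=\nu_kQv_k$. Then $\|\sum_kw_k\|_n\le Cm^{-l-1}$. Also $\|w_j\|_n\to_p\mathrm{dist}(\log x_j,\mathcal L)$, which is positive by (15).

Write $\langle\cdot,\cdot\rangle_n$ for the inner product of $\|\cdot\|_n$. If $j$ is rigid, then $\langle u_j,w_j\rangle_n=\langle a,y\rangle_n$ for a vector $a$ depending only on the design. Evaluating at $y=\sum_kw_k$ gives $\|w_j\|_n^2\le Cm^{-l-1}\|a\|_n$. Given the design, $\langle a,y\rangle_n$ is normal with standard deviation $\sigma\|a\|_n/\sqrt n$. The conditional probability that $\|u_j\|_n\le\gamma\tau$ is therefore at most
$$\frac{C\tau\sqrt n\,m^{-l-1}}{\|w_j\|_n}\to_p0 .$$

With probability tending to one, we thus have a solution $u$ with $\|u_j\|_n>\gamma\tau$ for all $j\in U$, and $\|r_U\|_n<\tau/2$ by (7). Every point sufficiently near $u$ has $B=U$ in (8). At such a point,
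$$L^*\ge\tfrac12\|r_U\|_n^2+|U|\bar\rho=L^*(u).$$
Hence $u$ is a local minimizer with support $U$. ∎
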